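\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\medskip\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Fresh Data for Every Round: Optimal Limits on Adaptive Validation\\
with Known Priors and Known Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned generalization bounds usually assume that their auxiliary data are
independent of the model being assessed. A training program that makes $k$ risk
evaluations in $R$ adaptive rounds can meet this assumption, at accuracy
$\alpha$, by spending $O(R\log k/\alpha^2)$ examples on fresh batches. We prove
that this cost is optimal up to a constant factor once $k$ exceeds a constant
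times $(R/\alpha)^3$. The lower bound holds for computationally unbounded
validators that know both the distribution of tasks and the code of the training
program, which is deterministic and has no side information about the task. When
rounds are unrestricted, the same construction gives a lower bound of
$\Omega(\sqrt{k}/\alpha)$. For domains of unrestricted size and fixed small
accuracy, this determines the sample complexity of Bayesian adaptive data
analysis to be $\Theta(\sqrt k)$. Earlier polynomial lower bounds required an
analyst with secret knowledge of the task, a restricted family of mechanisms, or
a cryptographic assumption. Our proof builds the attack into the data
distribution: a record contains no information about any branch of the
computation that has overfitted to it.
\end{abstract}

\section{Introduction}

Many generalization bounds have components that are themselves learned, such as a
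data-dependent prior [6] or a prior estimated from related tasks [1,17]. Warrell
and Gerstein [21] unify such constructions as \emph{higher-order bounds}, in a
language where models, training algorithms and bounds are all programs. Each of
their bounds comes with independence assumptions, and they suggest relaxing these
so that a classifier and a predictor of its generalization error can be trained
together. There is reason to hope that much data could be saved in this way. A
higher-order bound can read the training program, and with enough related tasks
it can learn the distribution from which tasks are drawn. It might therefore
calculate how much the program will overfit, and correct for it.

The cost of reusing data is the subject of adaptive data analysis [2,5]. There,
$\widetilde O(\sqrt k/\alpha^2)$ examples suffice to estimate $k$ adaptively
chosen means to accuracy $\alpha$ [2,4], and $\Omega(\sqrt k/\alpha)$ are
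necessary [11,18]; see [3,10] for recent work on the dependence on $\alpha$. These
lower bounds do not address the hope above, because their analyst knows secret
keys that describe the data distribution. A validator that could read the
analyst's code would know the distribution and would need no data. Elder [7]
introduced \emph{Bayesian adaptive data analysis} to remove this asymmetry: the
distribution is drawn from a public prior, and the analyst knows nothing else
about it. He showed that the non-adaptive rate is attainable for Dirichlet priors
[8], and that a broad family of mechanisms needs roughly $k^{1/4}$ examples for
another prior [7]. Nissim, Stemmer and Tsfadia [16] recovered the $\sqrt k$ barrier
for uninformed analysts against \emph{efficient} mechanisms, under a public-key
assumption. They also showed that an uninformed attack with the structure of the
known ones implies key agreement, which is impossible against unbounded
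adversaries. To our knowledge, it has remained open whether an unrestricted
mechanism in this model can always succeed with $\mathrm{polylog}(k)$ examples.

We show that it cannot. For $k$ queries in $R$ rounds we construct a public prior
and a public deterministic program for which every validator needs
\begin{equation}\label{eq:intro}
\Omega\!\left(\frac{R}{\alpha^2}\,\log\frac{k\alpha^2}{R^2}\right)
\end{equation}
examples, provided $k\alpha^2/R^2$ exceeds a constant (Theorem 3). For large $k$
this matches the cost of a fresh batch in every round, and optimizing over $R$
gives $\Omega(\sqrt k/\alpha)$. The joint dependence on $R$, $k$ and $\alpha$ in
Eq.~\ref{eq:intro} appears to be new even for informed analysts. In that model,
[11] gives a bound linear in $R$ at constant accuracy, and [14] gives a bound of
order $\sqrt R\log k/(\alpha^2\log(1/\alpha))$ on a much smaller domain. Our
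records have $k^{O(R^2/\alpha^2)}$ entries; for informed analysts we reduce their
length to $O(k)$ bits (Theorem 4).

The proof draws on fingerprinting codes [20]. Keeping a running score for each
record and dropping records with abnormal scores comes from interactive
fingerprinting [9,11,18]. Combining a Beta prior with selection of the largest
coordinates is due to Steinke and Ullman [19]. The new steps are those that remove
the analyst's secrets. First, a record holds data for every possible history of
the interaction, and is blank on histories where its score has become abnormal.
Second, a normal score is defined through the validator's own answers, so the
blanks reveal nothing further about the task. Third, our analysis applies to a
path chosen after inspecting the entire tree of histories.

Section 2 fixes the model. Section 3 constructs a learning problem that every
accurate run of our program solves, but that no learner solves from a small
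sample. Section 4 derives the bounds on validation.

\section{Preliminaries: Tasks, Programs and Validators}

A \emph{task} is a distribution $D$ on a finite set $\mathcal X$ of records, and
an \emph{environment} is a distribution $\pi$ over tasks. A \emph{query} is a
function $q:\mathcal X\to[0,1]$, with value $D(q)=\E_{x\sim D}\,q(x)$. Queries may
be read as risk evaluations: if every record is given the label 1, then $D(q)$ is
the Gibbs risk of a stochastic classifier that outputs 0 on $x$ with probability
$q(x)$.

A \emph{$(k,R)$-program} is a deterministic procedure that submits at most $k$
queries, in at most $R$ batches. Each batch is a function of the answers to the
earlier batches, and the program has no other access to $D$. A \emph{validator} is
a randomized procedure that receives $S\sim D^n$ and supplies real-valued answers.
A run is \emph{$\alpha$-accurate} if every answer is within $\alpha$ of the value
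of its query.

\runin{Definition 1} (Sample Complexity of Validation). \textit{We write
$n^*(k,R,\alpha)$ for the least $n$ with the following property. For every finite
$\mathcal X$, every environment $\pi$ and every $(k,R)$-program, some validator
produces an $\alpha$-accurate run with probability at least $2/3$, taken over
$D\sim\pi$, $S\sim D^n$ and its own coins.}
\medskip

The validator is chosen after the environment and the program, and its running
time is unrestricted. It can compute exact posteriors and explore every possible
run before giving its first answer. Lower bounds on $n^*$ therefore apply to the
Bayesian model of [7], and to the balanced model of [16] when efficiency
requirements are dropped.

Logarithms are natural. We use Hoeffding's inequality in its maximal form [12]: if
$\xi_1,\dots,\xi_N$ are independent, have mean zero, and each lies in an interval
of length 2, then for $z>0$,
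\begin{equation}\label{eq:hoeff}
\Pr\Big[\max_{j\le N}\,(\xi_1+\dots+\xi_j)>z\Big]\le e^{-z^2/(2N)}.
\end{equation}
We also use the Chernoff bound $\Pr[Z\le\mu/2]\le e^{-\mu/8}$ for a binomial
variable $Z$ of mean $\mu$ [13].

\section{Self-erasing Environments}

\runin{Parameters.} Fix $0<\alpha\le1/80$ and integers $r\ge1$ and $L\ge e^{20}$.
Put
\begin{equation}\label{eq:params}
\Lambda=\log L,\quad m=\Big\lceil\frac{1600\,r}{\alpha^2}\Big\rceil,\quad B=mL,
\quad W=4\sqrt{rm},\quad \gamma=20\alpha,\quad A=1+\frac{\Lambda}{16\gamma^2}.
\end{equation}
The program will have $r$ stages and will select $m$ out of $B$ coordinates in
each. The quantity $W$ bounds the ordinary fluctuation of a score. Since
$r\le\alpha^2m/1600$, we have
\begin{equation}\label{eq:W}
4\le W\le\alpha m/10 .
\end{equation}

\runin{The tree of histories.} Let $\mathcal U$ be the set of vectors in
$\{-1,0,1\}^B$ with exactly $m$ nonzero entries. A node of depth $t\le r$ is a
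sequence
\[
v=(u_1,b_1,\dots,u_t,b_t),\qquad u_s\in\mathcal U,\quad b_s\in\mathbb Z,\quad
|b_s-b_{s-1}|\le m,
\]
where $b_0=0$. We write $v_s$ for its ancestor of depth $s$, so that $v_0$ is the
root. Nodes of depth $r$ are leaves, and $V$ denotes the set of all other nodes.
Each node of $V$ has $\binom Bm2^m(2m+1)\le(6eL)^m\le L^{2m}$ children. Hence
\begin{equation}\label{eq:leaves}
\#\{\text{leaves}\}\le e^{2rm\Lambda}.
\end{equation}

\runin{Records.} An \emph{array} $z$ has a block $z_w\in[-1,1]^B$ for each
$w\in V$. Its \emph{scores} along a node $v$ of depth $t$ are
\[
U_s(z)=\sum_{j=1}^s\ip{u_j}{z_{v_{j-1}}},\qquad 0\le s\le t,
\]
where we suppress $v$ in the notation. The array is \emph{active at $v$} if
$|U_s(z)-b_s|\le3W$ for all $s\le t$. Every array is active at the root, and an
array active at $v$ is active at all ancestors of $v$.

For an array $y$ of signs, let $\mathrm{erase}(y)$ be the array $x$ with $x_w=y_w$
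if $y$ is active at $w$, and $x_w=0$ otherwise. The domain $\mathcal X$ is the
image of this map. If a sign array $y$ and a record $x\in\mathcal X$ agree on the
blocks where one of them is active, then they are active at exactly the same
nodes. This follows by induction on depth: if both are active at the parent of $v$
then their scores along $v$ coincide, and if neither is, then neither is active at
$v$. In particular, erasing preserves activity, and for $x\in\mathcal X$,
\begin{equation}\label{eq:fiber}
\mathrm{erase}(y)=x\iff y_w=x_w\text{ for every $w\in V$ at which $x$ is active.}
\end{equation}

\runin{The environment.} Draw an array $\theta$ with independent entries, each
having density proportional to $(1-s^2)^{A-1}$ on $-1<s<1$. Given $\theta$, let
$Y$ be an array of independent signs with mean $\theta$. The task $D_\theta$ is
the law of $\mathrm{erase}(Y)$, and the environment $\pi$ is the law of
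$D_\theta$. For every $\theta$ and every fixed node of depth $t$,
Eq.~\ref{eq:hoeff} gives
\begin{equation}\label{eq:typical}
\Pr_Y\big[\,|U_s(Y)-U_s(\theta)|\le W\text{ for all }s\le t\,\big]
\ge1-2e^{-8}>0.999 .
\end{equation}

\runin{The learning problem.} A leaf $v$ defines the classifier that outputs 1
exactly on the records active at $v$. All labels are 1, so its risk is
\[
\mathrm{err}_\theta(v)=\Pr_{x\sim D_\theta}[x\text{ is not active at }v].
\]
The model class $\mathcal H$ consists of the leaves with $b_r\ge4\alpha rm$. A good
model must therefore select coordinates whose signed means have a large sum, and
must also report the running total of those means correctly.

\subsection{A Training Program Driven by Accurate Answers}

The program $\mathcal A$ starts at the root and descends one level per stage. At
stage $t$ it is at a node $w=v_{t-1}$, and it submits two batches.

\begin{enumerate}
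\item \emph{Selection.} For each $c\le B$, submit the query
$x\mapsto(1+x_{w,c})/2$ and receive the answer $a_c$. Let $u_t$ maximize
$\sum_cu_c(2a_c-1)$ over $u\in\mathcal U$, breaking ties in a fixed order.
\item \emph{Centering.} For each integer $j$ with $b_{t-1}-m<j\le b_{t-1}+m$,
submit the query $x\mapsto\mathbf 1[U_t(x)\ge j]$. Let $b_t$ be the largest $j$
whose answer is at least $1/2$, or $b_{t-1}-m$ if there is none.
\end{enumerate}

The centering queries are well defined because $U_t$ does not depend on $b_t$.
After $r$ stages the program outputs the leaf it has reached. It is an
$(rm(L+2),2r)$-program, it makes no reference to $\theta$, and its queries take
values in $\{0,\frac12,1\}$.

\runin{Theorem 1} (Accurate Runs Learn). \textit{With probability at least $0.999$
over $\theta$, every run of $\mathcal A$ that is $\alpha$-accurate for $D_\theta$
outputs a leaf $v\in\mathcal H$ with $\mathrm{err}_\theta(v)\le0.001$.}

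\pf Fix any $\theta$ and any $\alpha$-accurate run. Write $M_t=U_t(\theta)$ along
the path of this run, and note that $|M_t-M_{t-1}|\le m$. We first show by
induction that
\begin{equation}\label{eq:track}
|b_t-M_t|\le W+1\qquad(0\le t\le r).
\end{equation}
The case $t=0$ is immediate. Suppose the claim holds before stage $t$. On the event
in Eq.~\ref{eq:typical}, we have $|U_s(Y)-b_s|\le2W+1\le3W$ for $s<t$. Thus $Y$ is
active at $v_{t-1}$, and $U_t(\mathrm{erase}(Y))=U_t(Y)$ lies within $W$ of $M_t$.
It follows that a centering query has answer at least $1/2$ when $j\le M_t-W$, and
answer below $1/2$ when $j>M_t+W$.

If some answer is at least $1/2$, this gives $b_t\le M_t+W$. Otherwise
$b_t=b_{t-1}-m\le M_t+W+1$. For the other direction, if $b_t=b_{t-1}+m$ then
$b_t\ge M_t-W-1$. Otherwise the query $j=b_t+1$ was submitted and received an
answer below $1/2$, so $b_t+1>M_t-W$. This proves Eq.~\ref{eq:track}. Together with
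Eq.~\ref{eq:typical}, it shows that a random record is active along the whole path
with probability at least $0.999$. Hence $\mathrm{err}_\theta(v)\le0.001$.

It remains to show that $v\in\mathcal H$. Let $w=v_{t-1}$, and let $\rho\ge0.999$
be the probability of being active at $w$. Activity at $w$ depends only on blocks
at proper ancestors of $w$, so $\E\,x_w=\rho\theta_w$. Accuracy gives
$|2a_c-1-\rho\theta_{w,c}|\le2\alpha$ for every $c$. By the choice of $u_t$,
\begin{equation}\label{eq:select}
\ip{u_t}{\theta_w}\ge\max_{u\in\mathcal U}\ip u{\theta_w}-\frac{4\alpha m}{\rho}
\ge\max_{u\in\mathcal U}\ip u{\theta_w}-5\alpha m .
\end{equation}
Call $w$ \emph{rich} if at least $m$ entries of $\theta_w$ have absolute value at
least $\gamma$. The maximum in Eq.~\ref{eq:select} is always nonnegative, and is at
least $\gamma m$ at a rich node. By Lemma 2 in Appendix A, with probability at
least $0.999$ over $\theta$, every path from the root to a leaf contains at least
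$r/2$ rich nodes. For such $\theta$,
\[
M_r\ge\gamma rm/2-5\alpha rm=5\alpha rm .
\]
Eqs.~\ref{eq:W} and \ref{eq:track} now give $b_r\ge M_r-W-1\ge4\alpha rm$. \done

\subsection{A Lower Bound for Every Learner}

We next consider a learner that holds complete records $S=(X_1,\dots,X_n)$, where
$X_i=\mathrm{erase}(Y_i)$ and the $Y_i$ are independent copies of $Y$ given
$\theta$. Let $I_w$ be the set of indices $i$ for which $X_i$ is active at $w$, and
let $\bar\theta=\E[\theta\mid S]$. Because the erasure rule does not involve
$\theta$, the posterior has a simple form.

\runin{Lemma 1} (Posterior under Erasure). \textit{Given $S$, the entries of
$\theta$ are independent, and for every $w\in V$,}
\begin{equation}\label{eq:shrink}
\sum_{i\in I_w}\big(X_{i,w}-\bar\theta_w\big)=2A\,\bar\theta_w .
\end{equation}

\pf By Eq.~\ref{eq:fiber}, the likelihood of $S$ is
\[
\prod_{w\in V}\prod_{c\le B}\prod_{i\in I_w}\frac{1+\theta_{w,c}X_{i,w,c}}2 .
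\]
Both the likelihood and the prior factor over pairs $(w,c)$, so the posterior does
too. Suppose that $n_+$ of the entries $X_{i,w,c}$ with $i\in I_w$ equal $1$, and
that $n_-$ equal $-1$. Then $(1+\theta_{w,c})/2$ has posterior
$\mathrm{Beta}(A+n_+,A+n_-)$. Consequently
$\bar\theta_{w,c}=(n_+-n_-)/(2A+|I_w|)$, which rearranges to
Eq.~\ref{eq:shrink}. \done

Eq.~\ref{eq:shrink} holds at all nodes simultaneously, so a learner cannot evade it
by looking ahead. Along any path with a large posterior mean score, the sample must
accumulate a large excess over that mean. A record stops contributing to this
excess once it becomes inactive, and we now show that a small sample cannot supply
enough.

\runin{Theorem 2} (Small Samples Do Not Learn). \textit{Let
$n\le10^{-7}r\Lambda/\alpha^2$. For every randomized learner that maps
$S\sim D_\theta^n$ to a leaf $v\in\mathcal H$,}
\[
\Pr\big[\mathrm{err}_\theta(v)<0.999\big]\le0.002,
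\]
\textit{where the probability is over $\theta$, $S$ and the learner's coins.}

\pf We may assume $n\ge1$; for $n=0$ the same argument applies with all sums over
$i$ empty. Along the output leaf $v$, write $M_t=U_t(\theta)$ and
$\bar M_t=U_t(\bar\theta)$. We introduce two events, each of probability at least
$0.999$, and show that together they force $\mathrm{err}_\theta(v)\ge0.999$.

The first event is
\begin{equation}\label{eq:E1}
|M_t-\bar M_t|\le W\quad\text{for all }t\le r .
\end{equation}
Condition on $S$ and on the learner's coins. This fixes $v$ and leaves $\theta$
with the posterior of Lemma 1. The differences $M_t-\bar M_t$ are then partial sums
of $rm$ independent centered variables, each lying in an interval of length 2. By
Eq.~\ref{eq:hoeff}, the event fails with probability at most $2e^{-8}<0.001$.

The second event controls the last contribution of each record. Put
\[
z=\sqrt{2nm\,(2rm\Lambda+n\log r+7)} .
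\]
The event is that, for every leaf $v'=(u'_1,b'_1,\dots,u'_r,b'_r)$ and all
$t_1,\dots,t_n\in\{1,\dots,r\}$,
\begin{equation}\label{eq:E2}
\sum_{i=1}^n\ip{u'_{t_i}}{\,Y_{i,v'_{t_i-1}}-\theta_{v'_{t_i-1}}}\le z .
\end{equation}
Here we condition on $\theta$ rather than on $S$. For fixed $v'$ and
$t_1,\dots,t_n$, the left side is a sum of $nm$ independent centered variables,
each lying in an interval of length 2. By Eq.~\ref{eq:leaves} there are at most
$e^{2rm\Lambda}r^n$ choices. Eq.~\ref{eq:hoeff} and a union bound show that the
event fails with probability at most $e^{-7}<0.001$.

Now suppose that both events hold and that $\mathrm{err}_\theta(v)<0.999$. A fresh
array $Y$ is active at $v$ with probability greater than $0.001$. By
Eq.~\ref{eq:typical}, some array is therefore both active at $v$ and has all its
scores within $W$ of the corresponding $M_t$. Hence
\begin{equation}\label{eq:honest}
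|b_t-M_t|\le4W\quad\text{for all }t\le r .
\end{equation}
Since $v\in\mathcal H$, Eqs.~\ref{eq:W}, \ref{eq:E1} and \ref{eq:honest} give
$\bar M_r\ge b_r-5W\ge3\alpha rm$. As $A\ge\Lambda/(6400\alpha^2)$, we obtain
\begin{equation}\label{eq:demand}
2A\bar M_r\ge\frac1{1100}\cdot\frac{rm\Lambda}{\alpha}.
\end{equation}

We bound the same quantity from above using the sample. Let $\tau_i$ be the largest
$t\le r$ for which $X_i$ is active at $v_{t-1}$. Then $i\in I_{v_{t-1}}$ exactly
when $t\le\tau_i$, and for those $t$ we have $X_{i,v_{t-1}}=Y_{i,v_{t-1}}$. Take
the inner product of Eq.~\ref{eq:shrink} at $w=v_{t-1}$ with $u_t$, and sum over
$t$. This yields
\begin{equation}\label{eq:identity}
2A\bar M_r=\sum_{i=1}^n\big(U_{\tau_i}(Y_i)-\bar M_{\tau_i}\big).
\end{equation}
Because $Y_i$ is active at $v_{\tau_i-1}$, Eq.~\ref{eq:honest} gives
$U_{\tau_i-1}(Y_i)-M_{\tau_i-1}\le7W$. Adding the last increment and using
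Eq.~\ref{eq:E1},
\[
U_{\tau_i}(Y_i)-\bar M_{\tau_i}\le8W+
\ip{u_{\tau_i}}{\,Y_{i,v_{\tau_i-1}}-\theta_{v_{\tau_i-1}}} .
\]
Eq.~\ref{eq:E2} holds for every leaf and every choice of times, so it applies to
$v$ and $\tau_1,\dots,\tau_n$. We conclude that $2A\bar M_r\le8nW+z$.

Finally, $7\le rm\Lambda$ and $2m\log r\le W^2$, so $z\le m\sqrt{6nr\Lambda}+nW$.
Substituting $W\le\alpha m/10$ and $n\le10^{-7}r\Lambda/\alpha^2$ gives
\[
2A\bar M_r\le9nW+m\sqrt{6nr\Lambda}
\le\Big(9\cdot10^{-8}+\sqrt{6\cdot10^{-7}}\Big)\frac{rm\Lambda}{\alpha}
<\frac1{1100}\cdot\frac{rm\Lambda}{\alpha}.
\]
This contradicts Eq.~\ref{eq:demand}. \done

Theorem 2 includes learners that sample from a data-dependent distribution on
$\mathcal H$. Thus, at this sample size, every PAC-Bayes posterior on $\mathcal H$
has expected Gibbs risk above $0.99$, regardless of its prior or training
objective. The theorem does require the output to lie in $\mathcal H$, since a
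constant label is easy to predict by other means. No corresponding restriction is
placed on the validators below.

\section{Results}

\subsection{Validation with a Bounded Number of Rounds}

We can now state the main result. We have not tried to optimize the constants, for
which we take $c_0=10^{-8}$ and $C_0=10^{12}$.

\runin{Theorem 3} (Optimality of Fresh Batches). \textit{Let $0<\alpha\le1/80$,
$R\ge2$ and $k\ge C_0R^2/\alpha^2$. Then}
\begin{equation}\label{eq:main}
c_0\,\frac{R}{\alpha^2}\log\frac{k\alpha^2}{R^2}
\;<\;n^*(k,R,\alpha)\;\le\;R\,\Big\lceil\frac{\log(6k)}{2\alpha^2}\Big\rceil .
\end{equation}
\textit{More precisely, there are an environment and a $(k,R)$-program such that
every validator whose sample size is at most the left side of Eq.~\ref{eq:main}
produces an $\alpha$-accurate run with probability at most $0.003$. In particular,
for $k\ge C_0(R/\alpha)^3$,}
\[
n^*(k,R,\alpha)=\Theta\Big(\frac{R\log k}{\alpha^2}\Big).
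\]

\pf The upper bound is the standard sample-splitting bound. Answer each batch with
empirical means on its own $\lceil\log(6k)/(2\alpha^2)\rceil$ records. These
records are independent of the queries in that batch. By Hoeffding's inequality,
each answer is inaccurate with probability at most $1/(3k)$, and a union bound
applies.

For the lower bound, let $K=k\alpha^2/R^2\ge C_0$, and use the construction of
Section 3 with
\[
r=\lfloor R/2\rfloor\ge R/3,\qquad L=\lfloor K/401\rfloor-2\ge\max\{e^{20},\sqrt K\}.
\]
We have $rm\le1601r^2/\alpha^2\le401R^2/\alpha^2$. Hence $rm(L+2)\le k$, and
$\mathcal A$ is a $(k,R)$-program. Moreover,
$c_0R\log K/\alpha^2\le10^{-7}r\Lambda/\alpha^2$, so Theorem 2 applies at the
stated sample sizes.

Given a validator, form a learner by running $\mathcal A$ against it and returning
the resulting leaf. If this leaf is outside $\mathcal H$, return a fixed member of
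$\mathcal H$ instead. By Theorem 1, the probability that the run is accurate but
the learner has error above $0.001$ is at most $0.001$. By Theorem 2, the
probability that its error is at most $0.001$ is at most $0.002$. The run is
therefore accurate with probability at most $0.003$.

For the last assertion, note that $k\ge C_0(R/\alpha)^3$ implies
$K\ge\max\{C_0,k^{1/3}\}$. \done

The internal nodes of our tree are no more numerous than its leaves, so a record
has at most $BL^{2rm}=k^{O(R^2/\alpha^2)}$ entries. This is polynomial in $k$ when
$R$ and $\alpha$ are fixed. In the usual model of adaptive data analysis, where the
analyst may hold secrets about the task, records of linear length suffice
throughout. The proof uses the one-time pad technique of [11,18] and is given in
Appendix B.

\runin{Theorem 4} (Short Records for Informed Analysts). \textit{Let
$0<\alpha\le1/160$, $R\ge2$, $k\ge C_0R^2/\alpha^2$ and}
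\[
n\le\frac{c_0}{4}\cdot\frac{R}{\alpha^2}\log\frac{k\alpha^2}{R^2}.
\]
\textit{There are a domain of size $2^{O(k)}$ and a joint distribution over tasks
and $(k,R)$-programs with the following property. Every validator that knows this
joint distribution, but observes only $n$ examples and the queries as they are
submitted, produces an $\alpha$-accurate run with probability at most $0.004$.}

\subsection{Unrestricted Adaptivity and Learned Bounds}

Choosing the number of rounds in Theorem 3 appropriately gives a lower bound for
fully adaptive programs.

\runin{Corollary 1} (Bayesian Adaptive Data Analysis). \textit{There is an absolute
constant $c>0$ such that, for $0<\alpha\le1/80$, $R\ge2$ and $k\ge4C_0/\alpha^2$,}
\[
n^*(k,R,\alpha)\ge c\,\min\Big\{\frac R{\alpha^2},\ \frac{\sqrt k}{\alpha}\Big\}.
\]
\textit{In particular, $n^*(k,k,\alpha)\ge c\sqrt k/\alpha$. For each fixed
$\alpha\le1/80$, we have $n^*(k,k,\alpha)=\Theta(\sqrt k)$.}

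\pf The function $n^*$ is nondecreasing in $R$. Applying Theorem 3 with
$\min\{R,\lfloor\alpha\sqrt{k/C_0}\rfloor\}\ge2$ rounds gives the lower bound. For
the upper bound we use Corollary 1.3 of Dagan and Kur [4]. For fixed
$\alpha,\beta\in(0,1/2)$ and all sufficiently large $k$, it provides a mechanism
that answers $k$ adaptive queries to accuracy $\alpha$, with probability $1-\beta$
on every task, from $O(\sqrt{k\log(1/(\alpha\beta))}/\alpha^2)$ examples. \done

Cohen and Stemmer [3, Remark E.4] report an upper bound of
$\widetilde O(\sqrt k/\alpha+\alpha^{-4})$, which they attribute to Lyu. Given that
bound, the dependence on $\alpha$ in our fully adaptive result is also optimal, up
to logarithms, for $k\ge\alpha^{-6}$. By contrast, a run that is independent of the
sample can be checked with $O(\log k/\alpha^2)$ examples, a fact used for
certification in [15]. Corollary 1 shows that an exponential gap between producing
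and checking a run occurs for a single public program.

We return to learned generalization bounds. Suppose that a procedure returns a
number $\phi$ for each stochastic classifier submitted during training. Call $\phi$
a \emph{tight certificate} if it is at least the Gibbs risk of that classifier and
exceeds it by at most $2\alpha$.

\runin{Corollary 2} (Limits of Meta-learned Certificates). \textit{Under the
assumptions of Theorem 3, there are an environment and a deterministic training
program, submitting at most $k$ classifiers in $R$ rounds, for which the following
holds. Let a procedure receive the program's code, any amount of data from other
tasks drawn independently from the environment, and $n$ examples from the target
task. If all its outputs are tight certificates with probability at least $0.01$,
then $n>c_0(R/\alpha^2)\log(k\alpha^2/R^2)$.}

\pf Use the environment and program of Theorem 3. Read the queries as classifiers,
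as in Section 2, and let the program treat a certificate $\phi$ as the answer
$\phi-\alpha$. If all certificates are tight, the run is $\alpha$-accurate. A
validator knows the environment, so it can generate the other tasks and their data
from its own coins. The procedure is thus a validator with $n$ examples, and
Theorem 3 applies. \done

\section{Discussion}

We have shown that knowing the task environment and the training program does not,
in the worst case, lower the order of the cost of adaptivity. When rounds contain
many risk evaluations, drawing fresh data for each round is optimal up to a
constant. Independence assumptions such as those in [21] therefore cannot be
removed at a smaller order of cost by any general method that keeps its
certificates tight. Improvements must use further structure in the environment or
the program.

Our attack is consistent with the key-agreement barrier of [16]. That barrier
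concerns attacks in which the analyst ends up knowing the correct answer to a final
query that the mechanism gets wrong. Our program need not learn which answer was
wrong, or what it should have been. The failure is established indirectly, since a
completely accurate run would solve a learning problem for which the sample is too
small.

The main limitation is the length of the records, which is exponential in $k$ in
the fully adaptive case of Corollary 1. We have not determined whether a validator
with unbounded computation can do substantially better against uninformed programs
when records have $\mathrm{poly}(k)$ bits. A second question concerns uniqueness.
Our learning problem has many good solutions, and the proof exploits the way a
choice among them depends on the sample. It would be interesting to know whether
the same cost can arise when all accurate runs of a program must return the same
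output.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] Amit, R., \& Meir, R. (2018). Meta-learning by adjusting priors based on
extended PAC-Bayes theory. In {\em ICML}.

[2] Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., \& Ullman, J.
(2016). Algorithmic stability for adaptive data analysis. In {\em STOC}.

[3] Cohen, E., \& Stemmer, U. (2026). No escape from the quadratic barrier:
Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.

[4] Dagan, Y., \& Kur, G. (2022). A bounded-noise mechanism for differential
privacy. In {\em COLT}. Numbering follows arXiv:2012.03817.

[5] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., \& Roth, A.
(2015). Preserving statistical validity in adaptive data analysis. In {\em STOC}.

[6] Dziugaite, G. K., \& Roy, D. M. (2018). Data-dependent PAC-Bayes priors via
differential privacy. In {\em NeurIPS}.

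[7] Elder, S. (2016). Challenges in Bayesian adaptive data analysis.
arXiv:1604.02492.

[8] Elder, S. (2016). Bayesian adaptive data analysis guarantees from
subgaussianity. arXiv:1611.00065.

[9] Fiat, A., \& Tassa, T. (2001). Dynamic traitor tracing. {\em Journal of
Cryptology}, 14(3).

[10] Gribelyuk, E., Lin, H., Lyu, X., Majid, M., Woodruff, D. P., Yu, H., \& Zhou,
S. (2026). Adaptive data analysis and adversarial robustness on insertion-deletion
streams. arXiv:2611.08699.

[11] Hardt, M., \& Ullman, J. (2014). Preventing false discovery in interactive
data analysis is hard. In {\em FOCS}.

[12] Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\em Journal of the American Statistical Association}, 58(301), 13--30.

[13] Janson, S., {\L}uczak, T., \& Ruci\'nski, A. (2000). {\em Random Graphs}.
Wiley. Theorem 2.1.

[14] Lyu, X., \& Talwar, K. (2025). Fingerprinting codes meet geometry: Improved
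lower bounds for private query release and adaptive data analysis. In {\em STOC}.
arXiv:2412.14396.

[15] Ngo, M., \& Kim, M. P. (2026). Publicly-verifiable certificates for
statistical algorithms. arXiv:2607.15528.

[16] Nissim, K., Stemmer, U., \& Tsfadia, E. (2023). Adaptive data analysis in a
balanced adversarial model. In {\em NeurIPS}.

[17] Pentina, A., \& Lampert, C. (2014). A PAC-Bayesian bound for lifelong
learning. In {\em ICML}.

[18] Steinke, T., \& Ullman, J. (2015). Interactive fingerprinting codes and the
hardness of preventing false discovery. In {\em COLT}.

[19] Steinke, T., \& Ullman, J. (2017). Tight lower bounds for differentially
private selection. In {\em FOCS}.

[20] Tardos, G. (2008). Optimal probabilistic fingerprint codes. {\em Journal of the
ACM}, 55(2).

[21] Warrell, J., \& Gerstein, M. (2022). Higher-order generalization bounds:
Learning deep probabilistic programs via PAC-Bayes objectives. arXiv:2203.15972.
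\par}

\section*{Appendices}
\appendix

\section{Rich Nodes on Every Path}

A validator might try to steer the program toward nodes where all coordinates have
small means. The following lemma, used in Theorem 1, rules this out.

\runin{Lemma 2} (Rich Paths). \textit{With probability at least $0.999$ over
$\theta$, for every leaf $v$ at least $r/2$ of the nodes $v_0,\dots,v_{r-1}$ are
rich.}

\pf Put $a=A-1=\Lambda/(16\gamma^2)$ and $h=a^{-1/2}$. Since $\Lambda\ge20$ and
$\gamma\le1/4$, we have $h\le\gamma$ and $\gamma+h\le1/2$. The normalizing constant
of the prior satisfies
\[
\int_{-1}^1(1-s^2)^a\,ds\le\int_{\mathbb R}e^{-as^2}\,ds\le2h .
\]
For $\gamma\le s\le\gamma+h$, we have
\[
(1-s^2)^a\ge e^{-2as^2}\ge e^{-4a\gamma^2-4ah^2}=e^{-\Lambda/4-4}.
\]
Each entry of $\theta$ therefore has absolute value at least $\gamma$ with
probability at least $e^{-\Lambda/4-5}\ge L^{-1/2}$.

The number of such entries at a given node is binomial, with mean at least
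$m\sqrt L\ge2m$. By the Chernoff bound, the node fails to be rich with probability
at most $e^{-m\sqrt L/8}\le e^{-8m\Lambda}$. Here we used $\sqrt L\ge64\log L$,
which holds for $L\ge e^{20}$. These events are independent across nodes. A union
bound over leaves, and over subsets of the $r$ nodes above each leaf, bounds the
probability that the lemma fails by
\[
e^{2rm\Lambda}\cdot2^r\cdot e^{-4rm\Lambda}\le e^{-39}<0.001 .
\]
\done

\section{Short Records for Informed Analysts}

We prove Theorem 4 by reduction to Theorem 3.

\pf Take the environment and the program $\mathcal A$ of Theorem 3 at accuracy
$2\alpha$. The assumed bound on $n$ is below the threshold of that theorem. Put
\[
N=\Big\lceil\frac{2n}{\alpha}+\frac{2\log(2000k)}{\alpha^2}\Big\rceil .
\]
Since $R/\alpha\le\sqrt k$, the number $N$ is polynomial in $k$. The domain
$\{1,\dots,N\}\times\mathbb Z_3^k$ therefore has size $2^{O(k)}$.

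Draw $\theta$, then independent records $X^1,\dots,X^N\sim D_\theta$, and
independent uniform keys $\kappa_1,\dots,\kappa_N\in\mathbb Z_3^k$. The new task
$\widetilde D$ is uniform on the $N$ pairs $(j,\kappa_j)$. The new program holds
all these records and keys, and simulates $\mathcal A$. When $\mathcal A$ produces
its $t$-th query $q_t$, which takes values in $\{0,\frac12,1\}$, the new program
submits
\[
\widetilde q_t(j,\kappa)=\tfrac12\big((e_{t,j}-\kappa(t))\bmod3\big),
\qquad\text{where }e_{t,j}=\big(2q_t(X^j)+\kappa_j(t)\big)\bmod3 .
\]
It passes the answer to $\mathcal A$. By construction,
$\widetilde D(\widetilde q_t)=N^{-1}\sum_{j}q_t(X^j)$.

Let $J$ be the set of indices that occur in the validator's sample, so that
$|J|\le n$. For $j\notin J$, the symbol $\kappa_j(t)$ is used only once and is
otherwise unobserved. We may thus replace each such $e_{t,j}$ by a fresh uniform
symbol, without changing the joint law of $\theta$, the records $X^j$ and the run
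of $\mathcal A$.

After this replacement, the run can be generated from $(X^j)_{j\in J}$ and
independent coins alone. It is therefore a run of $\mathcal A$ against a validator
holding $n$ examples from $D_\theta$. By Theorem 3, it is $2\alpha$-accurate for
$D_\theta$ with probability at most $0.003$.

Given $\theta$, $J$ and the run, the records $X^j$ with $j\notin J$ remain
independent draws from $D_\theta$. Consider the difference
$N^{-1}\sum_j(q_t(X^j)-D_\theta(q_t))$. The indices in $J$ contribute at most
$n/N\le\alpha/2$ in absolute value. By Hoeffding's inequality, the remaining
indices contribute more than $\alpha/2$ in absolute value with probability at most
$2e^{-N\alpha^2/2}\le1/(1000k)$. With probability at least $0.999$, all these
differences are thus at most $\alpha$ in absolute value. On this event,
$\alpha$-accuracy for $\widetilde D$ implies $2\alpha$-accuracy for $D_\theta$. The
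former consequently has probability at most $0.004$. \done

\end{document}
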